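# Removing an inside Delaunay edge by the k-nearest-neighbour restriction: a short proof and a counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take $N\ge3$ independent uniform points in a bounded set of volume 1 in $\mathbb R^d$. The main theorem of [1] bounds the probability that two given points form an inside Delaunay edge which the $k$-nearest-neighbour restriction removes. We show that this theorem is false for some $N$ and $k$ in every dimension $d\ge80$, so it cannot be proved in its stated generality. We give a short proof of a corrected bound, valid for all $d$, $N$ and $k$. We also recover the original inequality, with its constants and for all $k$, when $d\le3$ or $N-2\ge4^{d^2}$. The order $d^2$ of this exponent cannot be lowered.

## 1 Introduction

### 1.1 Restriction of the Delaunay complex

The support estimator of [1] starts from the Delaunay complex of a sample and discards the edges whose endpoints are not among each other's $k$ nearest neighbours. The choice of $k$ rests on Theorem 1 of [1]. With $a_d=1-2^{-d}$, it asserts that the probability $P(N,k)$ of removing an inside edge satisfies

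$$
P(N,k)\le a_d^{k-1}(N-2)^{3/2}\sqrt{\pi/2}\;e^{1/(12(N-2))}+a_d^{N-2}. \tag{1}
$$

Precise definitions are in Section 2.2.

### 1.2 Earlier work

Two kinds of estimate are relevant.

- **Estimates by rank.** The only argument for (1) that I know is the one in [1]. It maximises a binomial expression for each rank, applies Stirling's inequality, and sums over the ranks by comparison with an integral. It has a gap: in its Lemma 3, the empty ball of the edge is treated as fixed, although that ball depends on the other sample points.

- **Estimates by length.** Long Delaunay edges are studied by Bern, Eppstein and Yao [3] and by Arkin, Fernández Anta, Mitchell and Mosteiro [2]. The latter handle the random empty ball by a union bound over the $d-1$ further points that determine it. This is a classical device; see also [5, 6]. The results of [2, 3] on long edges concern lengths rather than ranks.

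### 1.3 The proposed proof

We combine that union bound with one application of Markov's inequality. No sum over ranks, maximisation or Stirling estimate is needed for the general bound.

Lemma 1 is the geometric observation of [1], proved again here. Applying Markov's inequality to a product is Chernoff's method [4], and the identity in (3) is the usual one for the Hellinger affinity. The additional point is to use the neighbourhoods of both endpoints. The gain from doing so pays for the union bound, up to a factor depending only on $d$.

Section 2 proves the corrected bound, and proves (1) when $d\le3$ or $N-2\ge4^{d^2}$. Section 3 disproves (1) for $d\ge80$, $16^d\le N-2\le2^{d^2/15}$ and a suitable $k$. The appendix treats two other readings of $P(N,k)$.

## 2 Upper bound for the probability of removing an inside edge

### 2.1 Introduction

Balls are open, and $V$ denotes volume. A ball *passes through* a point if that point is on its boundary. We use two standard facts.

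- The sample is almost surely in general position. In particular, any $d+1$ of its points are affinely independent and determine one circumscribed ball.
- Two sample points then form a Delaunay edge exactly when some ball through them contains no sample point.

For $x\ne y$, write $r=|x-y|$ and

$$
B_x=B(x,r),\qquad B_y=B(y,r),\qquad U=B_x\cup B_y,\qquad T=V(B_x).
$$

### 2.2 Theoretical study

Two geometric lemmas come first.

**Lemma 1.** *If a ball $B$ passes through $x$ and $y$, then $V(B_x\setminus B)\le a_dT$, and likewise for $B_y$.*

*Proof.* The diameter of $B$ is at least $r$. Shrink $B$ towards $x$ until its diameter is $r$. The resulting ball lies in $B\cap B_x$ and has volume $2^{-d}T$. ∎

**Lemma 2.** *Let $Y$ be a finite set of at least $d-1$ points other than $x,y$, with $Y\cup\{x,y\}$ in general position. If some ball through $x,y$ misses $Y$, then one such ball also passes through $d-1$ points of $Y$.*

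*Proof.* The centres $c$ of these balls form a nonempty polyhedron in the bisecting hyperplane of $[x,y]$. It is defined by the linear inequalities $|c-p|^2\ge|c-x|^2$, $p\in Y$. It contains no line, since $Y\cup\{x,y\}$ affinely spans $\mathbb R^d$. Hence it has a vertex, at which $d-1$ of the inequalities are equalities. ∎

**Hypotheses, definitions and notation**

- $S\subset\mathbb R^d$ is a bounded Borel set with $V(S)=1$. The points $X_1,\dots,X_N$ are independent and uniform on $S$. We assume $N\ge3$ and $k\ge1$, and put $n=N-2$.
- As in the proof in [1], we consider the pair $t=[X_1,X_2]$. We write $x=X_1$ and $y=X_2$.
- The pair $t$ is an *inside edge* if it is a Delaunay edge and $U\subset S$.
- $k^*(t)$ is the smaller of the rank of $x$ among the neighbours of $y$ and the rank of $y$ among the neighbours of $x$. Thus $k^*(t)\ge k$ means that each of $B_x,B_y$ contains at least $k-1$ of the points $X_3,\dots,X_N$.
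- $E$ is the event that $t$ is an inside edge with $k^*(t)\ge k$, and $P(N,k)=\mathbb P(E)$.

**Theorem 1.** *Under these hypotheses, almost surely,*

$$
\mathbb P(E\mid X_1,X_2)\le\min\bigl(N-2,\,4^{d+2}\bigr)^{d-1}\,a_d^{k-d}.
$$

*In particular, $P(N,k)$ satisfies the same bound.*

*Proof.* Fix $x,y$. We may assume that $U\subset S$ and $d\le k\le N-1$, since otherwise $E$ is impossible or the bound is at least 1.

If $E$ occurs, apply Lemma 2 to those of $X_3,\dots,X_N$ that lie in $U$. We obtain $d-1$ of them which, with $x$ and $y$, determine a ball $B$. The remaining $n-d+1$ points satisfy:

$$
\text{none lies in }B\cap U,\text{ and at least }k-d\text{ lie in each of }B_x,\ B_y. \tag{2}
$$

There are $\binom n{d-1}$ choices of the $d-1$ indices. For each choice, the corresponding points all fall in $U$ with probability $V(U)^{d-1}$. Condition on these points. Now $B$ is fixed, and the remaining points are still independent and uniform.

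Define

$$
\varphi_x=\begin{cases}0&\text{on }B_x\cap B,\\ a_d^{-1/2}&\text{on }B_x\setminus B,\\ 1&\text{on }S\setminus B_x,\end{cases}
$$

and define $\varphi_y$ in the same way. Lemma 1 gives $\int_S\varphi_x^2\le1$ and $\int_S\varphi_y^2\le1$.

On the symmetric difference of $B_x$ and $B_y$, one function equals 1 and the other equals $0$ or $a_d^{-1/2}\ge1+2^{-d-1}$. This set contains a half of each ball, so its volume is at least $T$. With $\delta=2^{-2d-3}$, it follows that

$$
\int_S\varphi_x\varphi_y=\frac12\int_S\bigl(\varphi_x^2+\varphi_y^2-(\varphi_x-\varphi_y)^2\bigr)\le1-\delta T. \tag{3}
$$

Under (2), the product of $\varphi_x\varphi_y$ over the remaining points is at least $a_d^{-(k-d)}$. Markov's inequality and the union bound therefore give

$$
\mathbb P(E\mid x,y)\le\binom n{d-1}V(U)^{d-1}(1-\delta T)^{n-d+1}\,a_d^{k-d}.
$$

Using $V(U)\le1$, we get the bound $n^{d-1}a_d^{k-d}$. Using $V(U)\le2T$ instead, we get

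$$
\mathbb P(E\mid x,y)\le(2/\delta)^{d-1}\,\beta(\delta T)\,a_d^{k-d},\qquad \beta(p)=\binom n{d-1}p^{d-1}(1-p)^{n-d+1}. \tag{4}
$$

Since $\beta$ is a binomial probability, $\beta\le1$. Finally, $2/\delta=4^{d+2}$. ∎

**Corollary 1.** *If $d\le2$ or $N-2\ge4^{d^2}$, then (1) holds for every $k$, even conditionally on $X_1,X_2$.*

*Proof.* Bernoulli's inequality gives $a_d^{d-1}\ge1-(d-1)2^{-d}\ge3/4$, so

$$
a_d^{k-d}\le\tfrac43\,a_d^{k-1}. \tag{5}
$$

For $d\le2$, use Theorem 1 and $\frac43n\le n^{3/2}\sqrt{\pi/2}\,e^{1/(12n)}$. The last inequality holds at $n=1$, where its right side exceeds $1.36$, and for $n\ge2$ because $\sqrt2>4/3$.

For $n\ge4^{d^2}$, use Theorem 1 and $\frac43\,4^{(d+2)(d-1)}\le4^{d^2+d-1}\le4^{3d^2/2}\le n^{3/2}$. ∎

### 2.3 Small samples in dimension 3

The experiments of [1] are in dimensions at most 3. In the last of these dimensions, a direct count removes the condition on $N$.

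**Proposition 1.** *If $d=3$, then (1) holds for all $N\ge3$ and $k\ge1$.*

*Proof.* Here $a_3=7/8$. For $k\le2$ the right side of (1) exceeds 1, so let $k\ge3$.

By symmetry, the number $l$ of points $X_3,\dots,X_N$ in $B_x$ is uniform on $\{0,\dots,n\}$. Given $l$ and $x,y$ with $U\subset S$, these $l$ points are independent and uniform in $B_x$. By Lemmas 1 and 2, for $l\ge2$ the probability that some ball through $x,y$ misses them is at most $\binom l2a_3^{l-2}$. Hence

$$
P(N,k)\le\frac1{n+1}\sum_{l=k-1}^n\binom l2a_3^{l-2}\le\min\Bigl(\frac{n^2}6,\,4n\Bigr)a_3^{k-3}.
$$

The first bound uses $\sum_{l\le n}\binom l2=\binom{n+1}3$. The second uses $\binom l2\le n^2/2$ and the geometric series. The minimum is at most the geometric mean $\sqrt{2/3}\,n^{3/2}$, and $(8/7)^2\sqrt{2/3}<1.07<\sqrt{\pi/2}$. ∎

## 3 A counterexample in high dimension

In high dimension, very many balls through $x,y$ are almost as likely to be empty as the smallest one, while two of them are rarely empty together. Their contributions add up, and this is what the argument of [1] omits.

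**Theorem 2.** *Let $d\ge80$, let $S$ be a ball of volume 1, and let $n=N-2\ge16^d$. For $k=4^d-6\cdot2^d$,*

$$
P(N,k)\ge2^{d^2/5}\,a_d^{k-1}/n.
$$

*Consequently (1) is false for this $k$ whenever $16^d\le n\le2^{d^2/15}$, a nonempty range.*

*Proof.* Put $q=2^d$, so that $n\ge q^4$ and $k=q^2-6q$.

*The endpoints.* Let $\rho$ be the radius of $S$. Let $G$ be the event that $x$ lies within $\rho/2$ of the centre of $S$ and

$$
q^2-q\le nT\le q^2.
$$

These conditions give $T\le4^{-d}$, hence $r\le\rho/4$ and $U\subset B(x,2r)\subset S$. For each admissible $x$, the admissible $y$ fill a shell of volume $q/n$ inside $S$. Thus $\mathbb P(G)=q^{-1}\cdot q/n=1/n$. Fix $x,y$ satisfying $G$.

*The balls.* Put $\eta=d^2/q$, and choose an orthonormal basis of $(y-x)^\perp$. Consider the vectors $w\in(y-x)^\perp$ whose coordinates belong to $\{0,\eta,\dots,\lfloor q^{1/4}\rfloor\eta\}$. Their number $M$ satisfies

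$$
2^{d(d-1)/4}\le M\le e^{d^2/4}.
$$

Since $d^{12}\le q$ for $d\ge80$, each has $|w|^2\le d^5q^{-3/2}\le1/(dq)$.

Let $D_w$ be the ball through $x,y$ with centre $(x+y)/2+rw/2$. Its radius is $\frac r2\sqrt{1+|w|^2}\le r$, so $D_w\subset B(x,2r)\subset S$. Moreover,

$$
nV(D_w)=\frac{nT}q(1+|w|^2)^{d/2}\le qe^{1/(2q)}\le q+1. \tag{6}
$$

For $w\ne w'$, the union $D_w\cup D_{w'}$ contains two balls of radius $r/2$ whose centres are at least $\eta r/2$ apart. Take a line parallel to the line of centres. If it meets the first ball in length $\ell\le r$, it meets the union in length at least $\ell+\min(\ell,\eta r/2)\ge(1+\eta/2)\ell$. Integrating over such lines gives

$$
nV(D_w\cup D_{w'})\ge(q-1)(1+\eta/2)\ge q+d^2/2-2. \tag{7}
$$

*The probabilities.* Let $A_w$ be the event that $D_w$ is empty and each of $B_x,B_y$ contains at least $k$ of $X_3,\dots,X_N$. Then $A_w\subset E$. In fact $k^*(t)>k$ on $A_w$, so the edge really is removed.

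By (6), $V(D_w)\le1/(q+2)$. The inequality $1-u\ge e^{-u/(1-u)}$ then shows that $D_w$ is empty with probability at least $e^{-q-2}$.

Given that $D_w$ is empty, the number of points in $B_x$ is binomial with mean

$$
\frac{nV(B_x\setminus D_w)}{1-V(D_w)}\in[q^2-3q,\ 2q^2].
$$

By Chebyshev's inequality, this number is less than $k$ with probability at most $2q^2/(3q)^2=2/9$. The same holds for $B_y$. Together with (7), this gives

$$
\mathbb P(A_w\mid x,y)\ge\tfrac12e^{-q-2},\qquad \mathbb P(A_w\cap A_{w'}\mid x,y)\le e^{-q-d^2/2+2}\quad(w\ne w').
$$

Bonferroni's inequality now yields

$$
\mathbb P(E\mid x,y)\ge\tfrac12Me^{-q-2}\bigl(1-Me^{4-d^2/2}\bigr)\ge\tfrac14Me^{-q-2}.
$$

We have $a_d^{k-1}\le e^{-(k-1)/q}\le e^{-q+7}$ and $4e^9<2^{15}$. Therefore

$$
\mathbb P(E\mid x,y)\ge2^{d(d-1)/4-15}a_d^{k-1}\ge2^{d^2/5}a_d^{k-1}.
$$

Multiplying by $\mathbb P(G)=1/n$ proves the lower bound.

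Finally, $k-1\le n$, so the right side of (1) is at most $3n^{3/2}a_d^{k-1}$. If $n\le2^{d^2/15}$, then $3n^{5/2}\le3\cdot2^{d^2/6}<2^{d^2/5}$, and (1) fails. ∎

## 4 Conclusions and perspectives

Let $n_0(d)$ be the least positive integer such that (1) holds for all $S$, all $k$ and all $N-2\ge n_0(d)$. The theorem of [1] asserts that $n_0(d)=1$ for every $d$. We have proved this for $d\le3$. We have also proved that $n_0(d)\le4^{d^2}$ for every $d$, and that $n_0(d)>2^{d^2/15}$ for $d\ge80$.

Two questions are left open.

- What is the first dimension in which (1) fails? It lies between 4 and 80.
- Does $d^{-2}\log n_0(d)$ converge, and to what limit?

## A Discussion of the meaning of $P(N,k)$

The proof in [1] concerns one pair of points. Its statement could also mean the probability conditional on the event $I$ that this pair is an inside edge. Its simulations suggest a third meaning: the probability of the event $E_{\rm any}$ that *some* inside edge has $k^*\ge k$.

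Both alternatives are at least $\mathbb P(E)$, so Theorem 2 refutes (1) for them too. Both can also be bounded using (4).

**Proposition 2.** *Assume the hypotheses of Section 2.2 and, for the second inequality, that $\mathbb P(I)>0$. With $C_d=4^{d(d+2)}$,*

$$
\mathbb P(E_{\rm any})\le\tfrac14C_dN\,a_d^{k-d},\qquad \mathbb P(E\mid I)\le\tfrac12C_d\,a_d^{k-d}.
$$

*In particular, (1) holds for every $k$ in both readings when $N-2\ge C_d^2$.*

*Proof.* As before, we may assume $d\le k\le N-1$. Let $\theta$ be a uniform unit vector independent of $X_1$. For $u>0$, let $s$ be the radius of a ball of volume $u$, and put

$$
g(u)=\mathbb P\bigl(B(X_1,s)\cup B(X_1+s\theta,s)\subset S\bigr).
$$

Both balls increase with $s$, so $g$ is nonincreasing. It vanishes for $u>1$. Polar coordinates about $X_1$ give $\mathbb E[h(T)\mathbf 1_{U\subset S}]=\int_0^1hg$ for every measurable $h\ge0$. Hence (4) yields

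$$
\mathbb P(E)\le(2/\delta)^{d-1}a_d^{k-d}\int_0^1\beta(\delta u)g(u)\,du. \tag{8}
$$

Since $g\le1$ and $\int_0^1\beta=1/(N-1)$, the integral is at most $1/(\delta(N-1))$. Sum over the $\binom N2$ pairs and use $(2/\delta)^d=C_d$ to obtain the first inequality.

For the second, expanding $(p/2+(1-p))^n$ shows that $\beta(p)\le2^{d-1}(1-p/2)^n$. Substitute $u=\lambda v$, where $\lambda=2^{1-d}/\delta\ge1$. As $g(\lambda v)\le g(v)$, the integral in (8) is at most

$$
\frac1\delta\int_0^1(1-2^{-d}v)^ng(v)\,dv.
$$

The last integral is the probability that $U\subset S$ and the ball with diameter $[x,y]$ is empty. It is therefore at most $\mathbb P(I)$, which proves the second inequality.

The final assertion follows from (5) and $N\le3n$. ∎

For fixed $d$ and $0<\varepsilon<1$, any

$$
k\ge d+\frac{\ln\bigl(C_dN/(4\varepsilon)\bigr)}{|\ln a_d|}
$$

thus preserves all inside edges with probability at least $1-\varepsilon$. The conclusion of [1] asks whether $\frac32\ln N/|\ln a_d|$ is the right growth rate for $k$. For fixed $d$ and $\varepsilon$ it is not, since the coefficient $3/2$ can be replaced by 1.
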